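# THE CUBIC COST OF WORST-CASE ASYNCHRONY IN CLOCK-DRIVEN SCALAR MODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In log-bit distributed learning, a client sends one scalar per round, and its public copy moves along a direction fixed in advance by the clock. We determine how fast this mechanism can be when the client is active in only a fraction $p\le 1/16$ of the rounds, chosen in the worst case with knowledge of the directions. Bringing the copy within $\varepsilon\le 1/2$ of a target in the unit ball of $\mathbb R^d$, $d\ge2$, without overshooting by more than $1/\varepsilon$, takes $\Theta(d\,p^{-3}\log(1/\varepsilon))$ rounds. The lower bound holds for every sequence of directions and every causal encoder, even one that sends exact real numbers. It also applies to the outputs of a class of linear distributed algorithms with unlimited memory. The upper bound uses $\mathcal O(\log(d/p))$ bits per message. With $r\le d/2$ scalars per message, we show that the slowdown is linear in $1/p$ exactly when $r=\Omega(\log(1/p))$. The cubic lower bound rests on a new inequality for norms, proved by Moreau smoothing in an extremal position.

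## 1 INTRODUCTION

In distributed learning, $n$ clients connected by a graph solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x)\tag{1}$$

while keeping the losses $f_i$ private. When $d$ is large, message size becomes the bottleneck. The paper *Log-Bit Distributed Learning with Harmonic Modulation* (Anonymous, 2026), called the source paper below, reduces each message to one quantized scalar. In its algorithm, LBGD-HarMo, each client has a public copy of its model that evolves as

$$\sigma_{t+1}=\sigma_t+y_t\,\psi(t).\tag{2}$$

Here $y_t$ is the rescaled message and $\psi(t)\in\mathbb R^d$ depends only on the round number. The analysis requires $\psi$ to be persistently exciting.

Persistent excitation concerns all rounds, but an asynchronous client uses only some of them. The experiments of the source paper suggest that this matters little. Its Table 5 shows iteration counts growing about linearly with the interval between communications, and its Appendix E.1.3 finds harmonic, cyclic and Gaussian directions nearly interchangeable. One might therefore hope that a well-designed sequence loses only a factor $1/p$ when a fraction $p$ of the rounds is used.

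We show that in the worst case the best possible factor is $1/p^3$. Throughout, $d\ge2$, $p\le1/16$, $\varepsilon\le1/2$, and the error must stay below $1/\varepsilon$ on every schedule. Our contributions are as follows:

- **A lower bound for all encoders.** Any scheme of the form (2) needs $\Omega(dp^{-3}\log(1/\varepsilon))$ rounds on some schedule. The encoder may be nonlinear and may know the target, the past schedule and all future directions.
- **A lower bound for model iterates.** The same bound holds for the outputs of linear algorithms in the sense of Definition 4.3. These include LBGD-HarMo with exact scalars, any directions and any predetermined step sizes.
- **A matching construction.** A suitable sequence and a quantized projection filter attain the bound with $\mathcal O(\log(d/p))$ bits per message. The harmonic sequence already fails when a client speaks in every second round.
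- **The message size that removes the penalty.** Among messages of $r\le d/2$ scalars, $r=\Omega(\log(1/p))$ is necessary and sufficient for a slowdown linear in $1/p$.

## 2 PROBLEM DEFINITION

### 2.1 DISTRIBUTED LEARNING WITH AN INTERMITTENT CLIENT

Rounds are numbered $0,\dots,T-1$. Client 1 is active in a set of rounds $S\subseteq[0,T)$, called the *schedule*. The other clients are always active. Our negative results need only the instances

$$f_1(x)=\tfrac12\|x-na\|^2,\qquad f_i(x)=\tfrac12\|x\|^2\quad(i\ne1),\qquad \|a\|\le1,\tag{3}$$

whose minimizer is $a$.

The source paper does not state its asynchronous update rule. We use the following one: an inactive client sends nothing, its decoded innovation counts as zero, and all local updates continue.

### 2.2 MODULATION SCHEMES

**Definition 2.1.** A *scheme of rank $r$* consists of subspaces $U_0,\dots,U_{T-1}\subseteq\mathbb R^d$ of dimension at most $r$, fixed in advance, together with an encoder. For a target $a$ and a schedule $S$, it produces

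$$\sigma_T=\sum_{t\in S}v_t,\qquad v_t\in U_t,$$

where $v_t$ is an arbitrary function of $a$ and $S\cap[0,t]$. The scheme is *$(p,\varepsilon)$-accurate* if, for all $\|a\|\le1$,

1. $\|\sigma_T-a\|\le\varepsilon$ whenever $|S|\ge pT$;
2. $\|\sigma_T-a\|\le1/\varepsilon$ for every $S$.

We write $T_r(d,p,\varepsilon)$ for the least horizon $T$ of such a scheme.

Every prefix of a schedule is itself a schedule, so condition 2 bounds the overshoot at all times. Section 5 shows that some bound on the overshoot is necessary.

On the instances (3), the public copy of client 1 in LBGD-HarMo is a scheme of rank one. This holds for any directions, quantizer and parameters, because the entire network can be regarded as the encoder.

### 2.3 RELATED WORK

**Scalar Communication.** Wang et al. (2024) proposed scalarized compression for network linear equations. Their analysis, like that of the source paper, relies on persistent excitation (Anderson, 1977). Rostami & Kia (2026) use shared random directions, and Rostami et al. (2026) allow packet losses that are independent of those directions. Converses based on counting bits (Alistarh & Korhonen, 2021; Lin et al., 2022) do not constrain exact real messages, which our lower bound permits.

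**Erasure-Robust Frames and Kaczmarz Methods.** The closest results concern frames that remain well conditioned after worst-case erasures (Fickus & Mixon, 2012; Wang, 2018). The exponent three is known in that static setting. Haddock et al. (2022) show that, for suitable random unit vectors and large $T$, every subset of $pT$ of them has lower frame bound $\Omega(p^3T/d)$. Our construction uses the same small-ball phenomenon, together with the projection step of the Kaczmarz method (Strohmer & Vershynin, 2009). A frame bound does not yield our converse, because it does not limit an encoder that takes long steps and does not give the factor $\log(1/\varepsilon)$.

**Switched Systems and Convex Geometry.** De Persis & Tesi (2015) and Jungers et al. (2018) study stability, observability and controllability under worst-case data losses. We instead optimize the rate over all direction sequences. Our backward recursion of norms follows the idea of extremal norms (Barabanov, 1988). Our choice of an extremal ellipsoid is inspired by the positions of Petty (1961) and Milman (1986). To our knowledge, Lemma D.3 and the resulting lower bound are new.

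## 3 MODULATION UNDER ASYNCHRONY

### 3.1 HARMONIC MODULATION

The source paper uses $\psi_{\rm H}(t)=\big(\sin\frac{j\pi t}{d+1}\big)_{j=1}^d$.

**Proposition 3.1.** *Suppose that $S$ contains no round $t\equiv\pm1\pmod{2(d+1)}$. For any parameters and bit length of LBGD-HarMo, any client $i\ne1$ and any time $T$, some instance (3) has $\|x_{i,T}-a\|\ge1$.*

Thus losing a fraction $1/(d+1)$ of the rounds can prevent convergence. So can speaking exactly in the even rounds.

### 3.2 A ROBUST EXCITATION CONDITION

Let $\Pi_t$ be the orthogonal projection onto $U_t$. Let $\Phi_S$ be the product of the matrices $I-\Pi_t$ over $t\in S$, with later rounds on the left. This is the error map of the filter $\sigma\leftarrow\sigma+\Pi_t(a-\sigma)$.

**Lemma 3.2.** *Let $1\le r\le d/2$ and $0<p\le1$, and put*

$$q=\frac p4,\qquad \rho=\frac{r}{e^2d}\Big(\frac p8\Big)^{2/r}.\tag{4}$$

*There is an infinite sequence of $r$-dimensional subspaces such that, for all $0\le s\le t$ and all $S\subseteq[s,t)$,*

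$$\|\Phi_S\|\le3\exp\big(-\rho\,(|S|-q(t-s))\big).\tag{5}$$

Inequality (5) gives contraction on every sufficiently dense subset of every long window. Both statements of this section are proved in Appendix B.

## 4 OPTIMAL LOG-BIT TRACKING

### 4.1 THE ALGORITHM

Algorithm 1 keeps the filter and the scaled uniform quantization of the source paper. It takes its directions from Lemma 3.2, and its scale depends on the number of messages sent. Let the columns of $\Psi(t)\in\mathbb R^{d\times r}$ be an orthonormal basis of $U_t$, and let $k_t=|S\cap[0,t)|$.

---
**Algorithm 1** Log-bit tracking with an intermittent sender

1. Initialize $\sigma_0=0$ and $\eta=\rho/36$.
2. In round $t$, set $g_t=6\exp(-\rho(k_t/2-qt))$ and $\Delta_t=\eta g_t/\sqrt r$.
3. If $t\notin S$, set $\sigma_{t+1}=\sigma_t$.
4. If $t\in S$, round each entry of $\Psi(t)^\top(a-\sigma_t)/\Delta_t$ toward zero, and send the result $y_t\in\mathbb Z^r$. Set $\sigma_{t+1}=\sigma_t+\Delta_t\Psi(t)y_t$.
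---

### 4.2 CONVERGENCE RESULT

**Theorem 4.1.** *Let $1\le r\le d/2$, $0<p\le1$ and $\|a\|\le1$. Each scalar sent by Algorithm 1 fits in $\mathcal O(\log(d/p))$ bits, and $\|\sigma_t-a\|$ never increases. At every time $T$ with $k_T\ge pT$,*

$$\|\sigma_T-a\|\le6e^{-\rho pT/4}.$$

The proof is in Appendix C. Our main result is that for one scalar per round, no scheme is faster by more than a constant factor.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$, $0<p\le1/16$ and $0<\varepsilon\le1/2$.*

*(a) For scalar modulation,*

$$c\,\frac{d}{p^3}\log\frac1\varepsilon\ \le\ T_1(d,p,\varepsilon)\ \le\ C\,\frac{d}{p^3}\log\frac1\varepsilon .$$

*(b) For $1\le r\le d/2$,*

$$c\,\frac{d}{r\,p^{1+1/r}}\log\frac1\varepsilon\ \le\ T_r(d,p,\varepsilon)\ \le\ C\,\frac{d}{r\,p^{1+2/r}}\log\frac1\varepsilon .$$

By (b), $T_r=\mathcal O\big(\frac d{rp}\log\frac1\varepsilon\big)$ if and only if $p^{-1/r}=\mathcal O(1)$, that is, $r=\Omega(\log(1/p))$.

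The proof, in Appendix D, treats tracking as a game in which the scheduler earns a bonus $\lambda$ per active round. The value of the game is a norm, and each round intersects its unit ball with a cylinder. For $r=1$ and small $\lambda d$, the cut may remove only a fraction of order $(\lambda d)^2$ of the volume, because the ball may have a sharp rim. This gives only the exponent two. We round off such rims with an optimally chosen ellipsoid. The rounded volume always loses a fraction of order $(\lambda d)^{3/2}$, which gives the exponent three with no loss in $d$.

### 4.3 CONSEQUENCE FOR LINEAR DISTRIBUTED ALGORITHMS

Theorem 4.2 concerns the public copy. Receivers might try to do better by processing the messages with momentum or additional filters.

**Definition 4.3.** An algorithm for (3) is *linear of rank $r$* if it has the following form. The network state $\xi_t$ has any finite dimension, and $\xi_0$ is linear in $a$. For predetermined matrices, $\xi_{t+1}=F_t^1\xi_t$ when $t\in S$, and $\xi_{t+1}=F_t^0\xi_t$ otherwise. The output $\hat x$ is a fixed linear function of $\xi_T$. Moreover, for some predetermined subspaces $U_t$ of dimension at most $r$:

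1. $\hat x=0$ when $S=\emptyset$;
2. if $t=\min S$ and $a\perp U_t$, then $\xi_{t+1}$ is the same as if round $t$ had been inactive.

LBGD-HarMo with its quantizer removed is linear of rank one, with output $x_{i,T}$ for any $i\neq1$. Indeed, before the first active round, $x_{1,t}$ is a multiple of $a$ and all other variables of the algorithm vanish. So the first message is zero when $a\perp\psi(t)$.

**Theorem 4.4.** *Suppose that a linear algorithm of rank $r$ satisfies, for all $\|a\|\le1$, the bound $\|\hat x-a\|\le\varepsilon$ whenever $|S|\ge pT$, and $\|\hat x-a\|\le1/\varepsilon$ for every $S$. Then $T\ge T_r(d,p,\varepsilon)$.*

The proof, in Appendix E, transposes the algorithm and reverses time.

## 5 EXAMPLES

The following examples show what each assumption does.

**Unbounded overshoot.** Take $d=2$ and $\psi(t)=(1,\delta^t)$ with $0<\delta<1$. At the first active round $s$, cancel the second coordinate of the error. At the next active round $t$, cancel the first coordinate. The remaining error is at most $\delta^t+\delta^{t-s}\le2\delta$. Two messages therefore give any accuracy, with an overshoot of up to about $\delta^{-T}$. Hence condition 2 of Definition 2.1 cannot be dropped.

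**Milder schedules.** Suppose that rounds are active independently with probability $p$. Then cyclic coordinates with exact scalars finish in $\mathcal O(dp^{-1}\log d)$ rounds with high probability. If instead every $B$ consecutive rounds contain an active one and $B$ is known, holding each coordinate for $B$ rounds finishes in $dB$ rounds. The cubic law concerns schedules for which only the overall fraction is guaranteed.

**Message counters.** If the sender and its receivers agree on which messages were delivered, they can index directions by a message counter. Then $d$ exact messages suffice. Such designs are not clock-driven, and Theorem 4.2 shows how much they can gain.

## 6 CONCLUSIONS

With bounded overshoot and worst-case activity fraction $p\le1/16$, clock-driven scalar modulation takes $\Theta(dp^{-3}\log(1/\varepsilon))$ rounds. A quantized projection filter attains this order once the harmonic sequence is replaced, and no encoder or linear algorithm of the kinds defined here improves on it.

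Our constants are not optimized, and Lemma 3.2 does not give an efficient deterministic construction. The upper bound concerns the tracking step and is not an end-to-end rate for general losses. For fixed $r\ge2$, the exact exponent between $1+1/r$ and $1+2/r$ is left open.

## A NOTATION

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\log$ for the natural logarithm, and $V^*$ for the convex conjugate. A *squared norm* is a function $V=\frac12N^2$, where $N$ is a norm. We use four standard facts.

**(F1)** A squared norm satisfies $(\tau V)^*=V^*/\tau$ and $\langle y,w\rangle^2\le4V^*(y)V(w)$. Where it is differentiable, $V^*(\nabla V(w))=V(w)$.

**(F2)** For a squared norm $V$ on $\mathbb R^k$, under the probability density proportional to $e^{-V}$, the variable $V$ has the Gamma law with shape $k/2$.

**(F3)** (Moreau, 1965.) For a squared norm $V$ and $Q\succ0$, the function

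$$M_{V,Q}(w)=\min_x\big\{V(x)+\tfrac12(w-x)^\top Q^{-1}(w-x)\big\}=\max_y\big\{\langle w,y\rangle-V^*(y)-\tfrac12y^\top Qy\big\}$$

is a continuously differentiable squared norm. The unique optimizers are $y=\nabla M_{V,Q}(w)$ and $x=w-Qy$. For $Q=\tau I$, the gradient is $(1/\tau)$-Lipschitz.

**(F4)** Marginals of log-concave functions are log-concave (Prékopa, 1973). The $r$-th root of the volume of parallel $r$-dimensional sections of a convex body is concave on its support (Brunn–Minkowski).

## B PROOFS OF PROPOSITION 3.1 AND LEMMA 3.2: EXCITATION UNDER ASYNCHRONY

*Proof of Proposition 3.1.* The sequence $\psi_{\rm H}$ is odd in $t$, has period $2(d+1)$, and vanishes at multiples of $d+1$. The vectors $\psi_{\rm H}(1),\dots,\psi_{\rm H}(d)$ form the orthogonal discrete sine basis. Hence $u=\psi_{\rm H}(1)/\|\psi_{\rm H}(1)\|$ is orthogonal to $\psi_{\rm H}(t)$ for every $t\in S$.

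Compare the runs with $a=u$ and $a=-u$. By induction, their values of $x_{1,t}$ differ by a multiple of $u$, and all other variables agree. Indeed, this difference changes no message, and the local update keeps it parallel to $u$. So $x_{i,T}$ is the same in both runs, and it is at distance at least one from $u$ or from $-u$. ∎

*Proof of Lemma 3.2.* Put $\beta=\frac{e^2d}{2}(2/q)^{2/r}$, so that $\rho=r/(2\beta)$.

Let $\Pi$ be a uniformly random projection of rank $r$. For fixed $z$, we have $\|z-\Pi z\|^2=(1-X)\|z\|^2$ with $X\sim{\rm Beta}(\frac r2,\frac{d-r}2)$. If $Y\sim\chi^2_d$ is independent of $X$, then $XY\sim\chi_r^2$. Jensen's inequality gives

$$\mathbb E(1-X)^\beta\le\mathbb Ee^{-\beta X}\le\mathbb Ee^{-\beta XY/d}=(1+2\beta/d)^{-r/2}\le e^{-r}q/2.\tag{B.1}$$

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with $|\mathcal N|\le5^d$. Define

$$W_t=\sum_{s=0}^te^{-q(t-s)}\sum_{S\subseteq[s,t)}e^{r|S|}\frac1{|\mathcal N|}\sum_{z\in\mathcal N}\|\Phi_Sz\|^{2\beta}.$$

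Then $W_0=1$. Fix $\Pi_0,\dots,\Pi_{t-1}$ and draw $\Pi_t$ uniformly. Splitting the schedules according to whether they contain $t$, and using (B.1), we get

$$\mathbb EW_{t+1}\le1+e^{-q}(1+q/2)W_t\le1+e^{-q/2}W_t.$$

Choose each $\Pi_t$ so that $W_{t+1}$ is at most its expectation. Then $W_t\le(1-e^{-q/2})^{-1}\le4/q$ for all $t$.

Since $\|\Phi_S\|\le2\max_{z\in\mathcal N}\|\Phi_Sz\|$, every $S\subseteq[s,t)$ satisfies

$$\|\Phi_S\|\le2\,(5^d\cdot4/q)^{1/(2\beta)}\exp\Big(\frac{q(t-s)-r|S|}{2\beta}\Big).$$

We have $\beta\ge3d$ and $\beta\ge3d\cdot\frac2r\log\frac2q\ge6\log\frac4q$. So the prefactor is at most $2\cdot5^{1/6}e^{1/12}<3$. Since $r\ge1$, (5) follows. ∎

## C PROOF OF THEOREM 4.1: CONVERGENCE OF ALGORITHM 1

Let $z_t=a-\sigma_t$. In an active round, $z_{t+1}=(I-\Pi_t)z_t+e_t$ with $\|e_t\|\le\sqrt r\,\Delta_t=\eta g_t$. Rounding toward zero does not increase the absolute value of any coordinate of $z_t$ in the basis $\Psi(t)$. Hence $\|z_{t+1}\|\le\|z_t\|$.

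Unrolling the recursion and applying (5),

$$\begin{aligned}\|z_t\|&\le3e^{-\rho(k_t-qt)}+\sum_{s\in S,\,s<t}3e^{\rho}e^{-\rho(k_t-k_s)+\rho q(t-s)}\eta g_s\\&\le g_t\Big(\frac12+3e^\rho\eta\sum_{j\ge1}e^{-\rho j/2}\Big)\le g_t\Big(\frac12+\frac{e^\rho}6\Big)\le g_t .\end{aligned}$$

The second line uses $g_s/g_t=e^{\rho(k_t-k_s)/2-\rho q(t-s)}$, the fact that the numbers $k_t-k_s$ are distinct positive integers, and $\rho\le1$.

Each transmitted integer therefore has absolute value at most $\sqrt r/\eta=\mathcal O(d/p^2)$. If $k_T\ge pT$, then $g_T\le6e^{-\rho pT/4}$. ∎

## D PROOF OF THEOREM 4.2: THE OPTIMAL HORIZON

The upper bounds follow from Theorem 4.1 with $T=\lceil4\log(6/\varepsilon)/(\rho p)\rceil$.

For the lower bounds, fix a $(p,\varepsilon)$-accurate scheme of rank $r\le d/2$. Enlarging the subspaces if necessary, assume that $\dim U_t=r$. Put $\ell=\lceil pT\rceil$. One active round cannot reduce the error for a unit target orthogonal to its subspace, so $\ell\ge2$ and hence $\ell\le2pT$. Define

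$$\lambda=\frac{\log(1/\varepsilon)}{\ell},\qquad\text{so that}\qquad\log(1/\varepsilon)\le2\lambda pT.\tag{D.1}$$

It suffices to prove that $\lambda=\mathcal O(rp^{1/r}/d)$, and that $\lambda=\mathcal O(p^2/d)$ when $r=1$.

### D.1 REDUCTION TO A RECURSION OF NORMS

Define norms backward in time by $N_T=\|\cdot\|$ and

$$N_t(z)=\max\Big\{N_{t+1}(z),\ e^\lambda\min_{u\in U_t}N_{t+1}(z+u)\Big\}.\tag{D.2}$$

**Lemma D.1.** *For all $z$, $N_0(z)\le\varepsilon^{-2}\|z\|$.*

*Proof.* We build an encoder that restarts the scheme. Given an initial error $z_0\ne0$, run the scheme on $z_0/\|z_0\|$ and multiply its moves by $\|z_0\|$. After every $\ell$ active rounds, start a fresh copy on the remaining error. The fresh copy treats all earlier rounds as inactive. If the error becomes zero, stop moving.

Each copy sees a legitimate schedule. A completed copy multiplies the norm of the error by at most $\varepsilon$. The last, incomplete copy multiplies it by at most $1/\varepsilon$. So for every $S$, the final error satisfies

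$$\|z_T\|\le\varepsilon^{\lfloor|S|/\ell\rfloor-1}\|z_0\|\le\varepsilon^{-2}e^{-\lambda|S|}\|z_0\|.$$

Now let the scheduler activate round $t$ exactly when the second term of (D.2) is the larger one at $z_t$. An active round changes $z_t$ by an element of $U_t$. So in both cases $e^{\lambda k_t}N_t(z_t)$ does not decrease. For the resulting schedule,

$$N_0(z_0)\le e^{\lambda|S|}\|z_T\|\le\varepsilon^{-2}\|z_0\|.\qquad∎$$

### D.2 A VOLUME BOUND FOR EVERY RANK

Let $L_t$ be the unit ball of $N_t$. Put $x=\lambda(d-r)$ and $f(x)=-\log\Pr[{\rm Poisson}(x)\le r]$.

**Lemma D.2.** ${\rm vol}(L_t)\le e^{-f(x)}\,{\rm vol}(L_{t+1})$.

*Proof.* Write $L=L_{t+1}$, and let $P$ be the projection onto $U_t^\perp$. Then $L_t=\{z\in L:Pz\in e^{-\lambda}PL\}$.

Integrate the volumes of the fibers of $L$ along rays from the origin to the boundary of $PL$. On each ray, parametrized by $s\in[0,1]$, the mass has density proportional to $g(s)^rs^{d-r-1}$. By (F4), $g$ is concave and nonnegative, so $g(s)/(1-s)$ is nondecreasing. The share of the mass in $[0,e^{-\lambda}]$ is therefore at most its value for $g(s)=1-s$. That value is

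$$\Pr[{\rm Beta}(d-r,r+1)\le e^{-\lambda}].$$

The negative logarithm of this Beta variable is a sum of $r+1$ independent exponential variables with rates $d-r,\dots,d$. Lowering every rate to $d-r$ bounds the probability by $\Pr[{\rm Poisson}(x)\le r]$. ∎

Lemma D.1 gives ${\rm vol}(L_0)\ge\varepsilon^{2d}{\rm vol}(L_T)$. By (D.1) and $d\le2(d-r)$,

$$f(x)\le\frac{2d\log(1/\varepsilon)}T\le4p\lambda d\le8px\le\frac x2.$$

The Chernoff bound $\Pr[{\rm Poisson}(x)\le r]\le e^{r-x(1-1/e)}$ now forces $x\le8r$. Using $(r+1)!\le(2r)^r$, we also have

$$8px\ge f(x)\ge\frac{e^{-x}x^{r+1}}{(r+1)!}\ge x\,e^{-8r}\Big(\frac x{2r}\Big)^r.$$

Hence $x\le16e^8rp^{1/r}$, which proves part (b). For $r=1$, the bound $x\le8$ also gives

$$\lambda d\le16.\tag{D.3}$$

### D.3 A SMOOTHED VOLUME FOR RANK ONE

Fix $\alpha=1/100$. For a squared norm $V$, define

$$\mathcal E(V)=\min_{Q\succ0}\Big\{\log\int_{\mathbb R^d}e^{-M_{V,Q}(w)}dw-\frac\alpha2\log\det Q\Big\}.\tag{D.4}$$

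The minimum is attained. To see this, choose $\delta>0$ with $V\le\|\cdot\|^2/(2\delta)$. Then $M_{V,Q}(w)\le\frac12w^\top(Q+\delta I)^{-1}w$. Up to a constant, the objective is therefore at least

$$\tfrac12\log\det(Q+\delta I)-\tfrac\alpha2\log\det Q.$$

This tends to infinity when an eigenvalue of $Q$ tends to $0$ or to $\infty$, and the objective is continuous.

The functional $\mathcal E$ is nonincreasing in $V$. For invertible $B$, the identity $M_{V\circ B,Q}(w)=M_{V,BQB^\top}(Bw)$ gives

$$\mathcal E(V\circ B)=\mathcal E(V)-(1-\alpha)\log|\det B|.\tag{D.5}$$

**Lemma D.3.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $0<\lambda d\le16$ and $\psi\neq0$. For a squared norm $V$, put $\bar V(z)=\min_sV(z+s\psi)$ and $V'=\max\{V,e^{2\lambda}\bar V\}$. Then*

$$\mathcal E(V')\le\mathcal E(V)-c_0(\lambda d)^{3/2}.$$

*Proof.* By (D.5), we may change coordinates so that $Q=I$ is a minimizer for $V$. We then normalize $\|\psi\|=1$. Write $M=M_{V,I}$ and $Z=\int e^{-M}$, and let $\mu$ have density $e^{-M}/Z$.

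By the maximum formula in (F3), the derivative of $M_{V,Q}(w)$ at $Q=I$ in a symmetric direction $D$ is $-\frac12\nabla M(w)^\top D\,\nabla M(w)$. Near $Q=I$, the functions $M_{V,Q}$ grow quadratically and their gradients grow at most linearly, uniformly in $Q$. So we may differentiate under the integral in (D.4). Minimality gives

$$\mathbb E_\mu[\nabla M\,\nabla M^\top]=\alpha I.\tag{D.6}$$

On the hyperplane $H=\psi^\perp$, define

$$m(h)=\min_sM(h+s\psi),\qquad A=\int_He^{-m},$$

and let $\nu$ have density $e^{-m}/A$. Exchanging the two minimizations shows that $m$ is the envelope (F3) of $\bar V|_H$ with $Q=I$. On $H$, the conjugate of $\bar V|_H$ is $V^*$, and $m^*=M^*=V^*+\frac12\|\cdot\|^2$. By (F1),

$$R(h):=V^*(\nabla m(h))=m(h)-\tfrac12\|\nabla m(h)\|^2\in[0,m(h)].$$

*Step 1: the projection has substantial mass.* Fix $h$, and put $\varphi(s)=M(h+s\psi)-m(h)$. This function is convex, has a 1-Lipschitz derivative, and attains its minimum $0$ at some point $s_h$. Hence

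$$\varphi(s)\le\tfrac12(s-s_h)^2,\qquad\varphi'(s)^2\le2\varphi(s).\tag{D.7}$$

Substituting $u=\varphi(s)$ on each side of $s_h$ gives

$$\int\varphi'(s)^2e^{-\varphi(s)}ds\le2\int_0^\infty\sqrt{2u}\,e^{-u}du=\sqrt{2\pi}.$$

Multiply by $e^{-m(h)}$ and integrate over $H$. By (D.6),

$$\alpha Z\le\sqrt{2\pi}\,A.\tag{D.8}$$

*Step 2: $R$ is of order $d$ on a constant share of the projection.* By (F2), $\mathbb E_\nu m=(d-1)/2$ and $\mathbb E_\nu m^2=(d^2-1)/4$. We claim that

$$\mathbb E_\nu R\ge(d-1)/4.\tag{D.9}$$

Suppose first that $d\le50$. Integration by parts gives $\mathbb E_\mu[\langle y,w\rangle\langle y,\nabla M(w)\rangle]=\|y\|^2$ for every $y$. By Cauchy–Schwarz, (D.6), (F1) and (F2),

$$\|y\|^4\le\mathbb E_\mu\langle y,w\rangle^2\cdot\alpha\|y\|^2\le2d\,M^*(y)\cdot\alpha\|y\|^2.$$

Thus $\|y\|^2\le M^*(y)$. Taking $y=\nabla m(h)$ gives $\|\nabla m\|^2\le m$. So $R\ge m/2$, and (D.9) follows.

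Now suppose that $d>50$. Define $Z(\tau)$, $m_\tau$ and $A(\tau)$ as above, with $Q=\tau I$ in place of $I$. The minimum formula in (F3) shows that $M_{V,\tau I}(w)$ is jointly convex in $(w,\tau)$. By (F4), $\log Z(\tau)$ is concave. Its derivative at $1$ is $\alpha d/2$ by (D.6), so $Z(2)\le e^{\alpha d/2}Z$.

The first inequality of (D.7) also holds for $M_{V,2I}$, so $Z(2)\ge\sqrt{2\pi}A(2)$. Using the minimizer for $m(h)$ as a candidate for $m_2(h)$ gives $m_2\le m-\frac14\|\nabla m\|^2$. Together with (D.8), these bounds yield

$$\mathbb E_\nu e^{\|\nabla m\|^2/4}\le\frac{A(2)}A\le\frac{e^{\alpha d/2}}\alpha .$$

By Jensen's inequality,

$$\tfrac12\mathbb E_\nu\|\nabla m\|^2\le\frac d{100}+2\log100\le\frac{d-1}4,$$

which proves (D.9) in this case too.

Since $0\le R\le m$, the Paley–Zygmund inequality gives

$$\nu\{R\ge d/16\}\ \ge\ \nu\{R\ge\tfrac12\mathbb E_\nu R\}\ \ge\ \frac{(d-1)^2/16}{d^2-1}\ \ge\ \frac1{48}.\tag{D.10}$$

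*Step 3: each such fiber loses mass.* Let $M'=M_{V',I}$ and $Z'=\int e^{-M'}$. Since $V'\ge V$, we have $M'\ge M$. Since $V'\ge e^{2\lambda}\bar V$, we have $(V')^*\le e^{-2\lambda}V^*$ on $H$. Taking $y=\nabla m(h)$ in the maximum formula for $M'$ gives

$$M'(h+s\psi)\ge\langle h,y\rangle-e^{-2\lambda}V^*(y)-\tfrac12\|y\|^2=m(h)+(1-e^{-2\lambda})R(h).$$

Put $b=(1-e^{-2\lambda})d/16$. From $\lambda d\le16$ and $\lambda\le8$, we get $\lambda d/136\le b\le2$.

If $R(h)\ge d/16$ and $|s-s_h|\le\sqrt b$, then at $h+s\psi$ we have $M'\ge m(h)+b$. By (D.7), we also have $M\le m(h)+b/2$ there. By (D.10) and (D.8),

$$Z-Z'\ \ge\ \frac A{48}\cdot2\sqrt b\,\big(e^{-b/2}-e^{-b}\big)\ \ge\ \frac{\alpha Z}{48e^2\sqrt{2\pi}}\,b^{3/2}.$$

Finally, $\mathcal E(V)=\log Z$ and $\mathcal E(V')\le\log Z'$. The lemma follows. ∎

### D.4 COMPLETION OF THE PROOF

Let $r=1$ and $V_t=\frac12N_t^2$. By (D.3), Lemma D.3 applies to every step of (D.2), so

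$$\mathcal E(V_0)\le\mathcal E(V_T)-c_0T(\lambda d)^{3/2}.$$

Lemma D.1 says that $V_0(z)\le V_T(\varepsilon^{-2}z)$. By monotonicity and (D.5),

$$\mathcal E(V_0)\ge\mathcal E(V_T)-2d\log(1/\varepsilon).$$

Combining these with (D.1) gives $c_0(\lambda d)^{3/2}\le4p\lambda d$, that is, $\lambda\le16p^2/(c_0^2d)$. A second use of (D.1) yields

$$T\ \ge\ \frac{c_0^2}{32}\cdot\frac d{p^3}\log\frac1\varepsilon .\qquad∎$$

## E PROOF OF THEOREM 4.4: LINEAR ALGORITHMS

Write the output under schedule $S$ as $O_Sa$, where $O_S$ is a $d\times d$ matrix and $O_\emptyset=0$. For nonempty $S$ with $t=\min S$, put $D(S)=O_S-O_{S\setminus\{t\}}$.

If $a\perp U_t$, then the runs under $S$ and $S\setminus\{t\}$ have the same state after round $t$. They apply the same matrices afterward. So $D(S)$ vanishes on $U_t^\perp$, and the range of $D(S)^\top$ lies in $U_t$. Telescoping gives

$$O_S^\top a=\sum_{t\in S}D\big(S\cap[t,T)\big)^\top a .$$

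The term indexed by $t$ lies in $U_t$ and depends only on $a$ and $S\cap[t,T)$. Reading the rounds in reverse order, this is a scheme of rank $r$ in the sense of Definition 2.1. Since $\|O_S^\top-I\|=\|O_S-I\|$, the scheme is $(p,\varepsilon)$-accurate. Hence $T\ge T_r(d,p,\varepsilon)$. ∎
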